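# Semiparametric M-estimation for longitudinal data with many measurements per subject and unspecified dependence

Claude

*Autonomous unpublished manuscript*

## Summary

In a partially linear model for longitudinal data, spline M-estimators of the slope are known to be asymptotically normal under unspecified within-subject dependence, provided that the number of visits per subject is bounded. We remove this bound. Suppose that the loss is convex with a bounded derivative, that the spline has $k$ pieces, and that no subject has more than $L$ of the $n$ observations within one piece. Under regularity conditions on the design, the marginal error laws and the spline bias, and with covariate disturbances independent of one another and of the errors, the root-$n$ normal limit holds whenever $kL=o(n^{1/2})$. This condition cannot be weakened: there are random-intercept models in which it is necessary and sufficient for the least absolute deviation estimator. We also give a version for dependent covariates and heteroscedastic errors, a convergence rate for the curve covering sparse and dense designs, and a resampling method for inference.

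*Some key words:* B-spline; Large clusters; Leave-one-out stability; Quantile regression; Repeated measures.

## 1. Introduction

Many longitudinal studies measure each participant a large number of times. Let subject $i=1,\ldots,m$ be seen at times $t_{ij}\in[0,1]$, for $j=1,\ldots,n_i$, and write $n=\sum_i n_i$ and $N=\max_i n_i$. We study the model
$$
y_{ij}=x_{ij}^T\beta_0+f_0(t_{ij})+e_{ij},\tag{1.1}
$$
with $\beta_0\in R^p$ for fixed $p$ and an unknown smooth curve $f_0$. Subjects are independent, but no model or mixing condition is imposed on the errors within a subject.

He, Zhu & Fung (2002) fitted (1.1) by minimising a convex loss over the slope and a regression spline, under working independence. Their Theorem 1 gives the optimal rate for the curve and a root-$n$ normal limit for the slope. It assumes that $N$ is bounded and that the covariates deviate from a smooth trend by disturbances independent of one another and of the errors. Wang, Zhu & Zhou (2009) developed the quantile case for varying coefficients, again with bounded $N$.

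Later work covers parts of the problem with growing $N$. The closest is Ma (2012), who proved asymptotic normality in additive partially linear models with large clusters. Her estimating equations are smooth and exclude the median. Cai & Yuan (2011) found the minimax rates for a mean curve from sparse to dense designs. Kalogridis & Van Aelst (2023) and Kalogridis, Nagy & Cavazzutti (2026) obtained rates for robust location curves, without a parametric component. Hansen & Lee (2019) and Yomakou, Taamouti & Tsyawo (2026) allow large clusters, but do not treat a growing spline space.

Nonsmooth losses with many nuisance parameters have been studied in fixed-effects quantile regression by Galvao, Gu & Volgushev (2020) and Chiang & Wu (2026). There each nuisance parameter has its own independent group of weakly dependent observations. In (1.1), one subject may affect every spline coefficient, and its errors may be perfectly dependent.

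This paper determines how much repeated measurement the estimator of He et al. (2002) can tolerate in the worst case. The relevant quantity is $kL$, where $k$ is the number of knot intervals and $L$ is the largest number of visits by one subject in one interval. For a loss with bounded derivative, under their covariate model and the regularity conditions of §3, the root-$n$ normal limit holds if $kL=o(n^{1/2})$ and the spline bias is $o(n^{-1/4})$. No logarithmic factor is lost. In a balanced design with evenly spaced visits and the usual number of knots, the requirement is $N=o(m)$. If $kL$ is of order $n^{1/2}$ or larger, the normal limit can fail for median regression, although the score sum remains asymptotically normal.

The main step is to show that deleting a subject changes each spline coefficient by an amount of order $kL/n$ plus the squared bias, even when the score is discontinuous. We do this through an auxiliary iteration with added Laplace noise. The noise device is due to Dwork et al. (2006). Its use for proving concentration comes from Dwork et al. (2015), and we follow the posterior formulation of Jung et al. (2020). Noisy Newton iterations for M-estimators were studied by Avella-Medina, Bradshaw & Loh (2023). Our addition is to combine geometrically decreasing noise with the local support of B-splines, so that the bound does not deteriorate with the number of knots or iterations.

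Section 2 defines the estimator and §3 gives its asymptotic properties. Section 4 shows that the main condition is sharp. Proofs are in the Appendix.

## 2. Estimation procedure

The times are treated as fixed. Simple knots divide $[0,1]$ into $k\ge2$ intervals $I_1,\ldots,I_k$, each open on the right except the last. Let $\pi(t)$ be the vector of the $k+q$ B-splines of fixed degree $q$, and put $\pi_{ij}=\pi(t_{ij})$. These functions are nonnegative and sum to one, and each is supported on at most $q+1$ adjacent intervals.

For a convex function $\rho$, let $(\hat\beta,\hat\alpha)$ be any measurable minimiser of
$$
\sum_{i=1}^m\sum_{j=1}^{n_i}\rho(y_{ij}-x_{ij}^T\beta-\pi_{ij}^T\alpha),\tag{2.1}
$$
and set $\hat f(t)=\pi(t)^T\hat\alpha$. Write $\psi$ for a nondecreasing version of the derivative of $\rho$. It is bounded for the absolute, quantile and Huber losses, and unbounded for least squares.

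For inference, retain each subject independently with probability $1/2$ and minimise (2.1) over the retained subjects, using the same knots. Call the resulting slope $\hat\beta^*$. This is a randomly weighted criterion of the kind used by Jin, Ying & Wei (2001), with subject weights $\omega_i\in\{0,2\}$.

## 3. Asymptotic theory

The design and the distributions may change with $n$. The constants below, and the uniform integrability in Assumption 4, are uniform in $n$, $i$ and $j$.

*Assumption 1.* Each $I_\nu$ has length at most $C/k$, and the eigenvalues of $(k/n)\sum_{ij}\pi_{ij}\pi_{ij}^T$ lie in $[1/C,C]$.

*Assumption 2.* We have $\sup_v\{\psi(v+1)-\psi(v)\}<\infty$ and $E\{\psi(e_{ij})^2\mid x_{ij}\}\le C$.

*Assumption 3.* For some $b_{ij}=b_{ij}(x_{ij})\in[1/C,C]$,
$$
|E\{\psi(e_{ij}+a)\mid x_{ij}\}-b_{ij}a|\le Ca^2\qquad(|a|\le1/C).
$$

*Assumption 4.* We have $x_{ij}=g(t_{ij})+\delta_{ij}$, where $E(b_{ij}\delta_{ij})=0$ and the $|\delta_{ij}|^2$ are uniformly integrable. Both $f_0$ and $g$ have bounded $r$th derivatives, with $1\le r\le q+1$. The matrix $n^{-1}\sum_{ij}E(b_{ij}\delta_{ij}\delta_{ij}^T)$ converges to a positive definite $K$.

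Assumptions 2–4 involve only the marginal law of each observation. For a quantile loss, Assumption 3 holds if the conditional quantile of the error is zero and the conditional densities are uniformly Lipschitz and bounded away from zero and infinity near that point.

Let $n_{i\nu}$ be the number of visits of subject $i$ in $I_\nu$, so that $L=\max_{i,\nu}n_{i\nu}$. Define
$$
\tau^2=\frac{k}{n^2}\sum_{i,\nu}n_{i\nu}^2+k^{-2r},\qquad s=\frac{kL}{n}+k^{-2r}.
$$
Then $\tau^2\le s$ and $N/n\le s$.

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose either that $\psi$ is bounded and $s\log k\to0$, or that $k\tau^2\to0$. Then*
$$
|\hat\beta-\beta_0|^2+\frac1n\sum_{ij}\{\hat f(t_{ij})-f_0(t_{ij})\}^2+\int_0^1(\hat f-f_0)^2=O_p(\tau^2).\tag{3.1}
$$

The exact rate for the slope depends on how the covariates vary within a subject. We describe it by a variance inflation factor $\lambda=\lambda_n\in[1,N]$, and put
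$$
\eta=(\lambda/n)^{1/2},\qquad \xi_i=(n\lambda)^{-1/2}\sum_j\delta_{ij}\psi(e_{ij}).
$$
Let $\Lambda$ be the smallest number such that, for all $i$ and all constants $|a_j|\le1$,
$$
E\Big|\sum_j\delta_{ij}\{\psi(e_{ij}+a_j)-\psi(e_{ij})\}\Big|^2\le\Lambda\sum_j|a_j|.\tag{3.2}
$$

*Assumption 5.* (a) $\sum_i\operatorname{var}(\xi_i)\to S$. (b) The $\xi_i$ satisfy Lindeberg's condition, and $\Lambda s^{1/2}=o(\lambda)$.

In the two leading cases, part (b) places no restriction on the dependence among the errors.

**Proposition 1.** *Let Assumptions 2–4 hold, let $s\to0$, and let $E\{|\psi(e_{ij})|^{2+\epsilon}\mid x_{ij}\}$ be bounded for some $\epsilon>0$. Then Assumption 5(b) holds with $\lambda=N$. It also holds with $\lambda=1$ if*
$$
\text{the }\delta_{ij}\text{ are independent of one another and of the errors.}\tag{3.3}
$$

Condition (3.3) is the covariate model of He et al. (2002). The choice $\lambda=N$ suits baseline covariates with strongly correlated errors. Our main result covers both.

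**Theorem 2.** *Let Assumptions 1–5 hold. Suppose either that*

(i) *$\psi$ is bounded, $s\log k\to0$, and*
$$
kL+nk^{-2r}=o\{(n\lambda)^{1/2}\};\tag{3.4}
$$

*or that* (ii) *$ks^3=o(\eta^4)$. Then*
$$
(n/\lambda)^{1/2}(\hat\beta-\beta_0)=K^{-1}\sum_i\xi_i+o_p(1),
$$
*and this converges in distribution to $\mathcal N(0,K^{-1}SK^{-1})$.*

Condition (3.4) says that $s=o(\eta)$. When $\lambda=1$, it implies $s\log k\to0$.

If $N$ is bounded, $r\ge2$ and $k\asymp n^{1/(2r+1)}$, then $k\tau^2\to0$ and (ii) holds. Theorems 1 and 2 thus recover the rate and the limit law of He et al. (2002), for bounded and unbounded $\psi$. The differences in formulation are that we define $K$ and $S$ by expectations, and require uniform integrability of $|\delta_{ij}|^2$ in place of a bound on second moments.

To see what is gained when $N$ grows, call the visits *spread* if
$$
L\le C(N/k+\log n),\qquad \sum_{i,\nu}n_{i\nu}^2\le C\Big(n+k^{-1}\sum_in_i^2\Big).
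$$
This holds if each subject's visits are equally spaced across $[0,1]$. For independent times with a bounded density, it holds with arbitrarily high probability when $C$ is large, by the inequalities of Bernstein and Markov.

**Corollary 1.** *Let Assumptions 1–4 hold with $\psi$ bounded. Suppose that the visits are spread, $k\asymp n^{1/(2r+1)}$ and $N\log n=o(n)$.*

(a) *The left side of (3.1) is $O_p(n^{-2r/(2r+1)}+n^{-2}\sum_in_i^2)$.*

(b) *If Assumption 5(a) holds with $\lambda=N$, then $(n/N)^{1/2}(\hat\beta-\beta_0)\to\mathcal N(0,K^{-1}SK^{-1})$.*

(c) *If (3.3) holds, $N=o(n^{1/2})$, and Assumption 5(a) holds with $\lambda=1$, then $n^{1/2}(\hat\beta-\beta_0)\to\mathcal N(0,K^{-1}SK^{-1})$.*

The corollary follows by substitution, since $s\le C(N+k\log n)/n$. In a balanced design, the rate in (a) is $n^{-2r/(2r+1)}+m^{-1}$, which agrees with the minimax rate of Cai & Yuan (2011) for a mean curve observed at independent times.

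Inference requires neither a density estimate nor knowledge of $\lambda$.

**Theorem 3.** *Under the conditions of Theorem 2, the conditional distribution of $(n/\lambda)^{1/2}(\hat\beta^*-\hat\beta)$ given the data converges weakly, in probability, to $\mathcal N(0,K^{-1}SK^{-1})$.*

Theorems 2 and 3 use one normalisation for all components. If some contrasts converge faster than others, $S$ is singular and those contrasts have a degenerate limit.

## 4. Sharpness of the condition

Take $\rho(v)=|v|$, $p=1$, $f_0=g=0$ and equally spaced knots. Let the $x_{ij}$ be independent symmetric signs. Let $e_{ij}=u_i$, where the $u_i$ are independent standard normal variables, independent of the covariates. For an integer $L=L_n\ge q+2$, consider two designs.

*Design 1.* The number $m$ is odd, and every subject is seen at the $N=kL$ times $(j-\tfrac12)/N$.

*Design 2.* The spline is linear. The same odd number of subjects is assigned to each of the $k+1$ points $0,1/k,\ldots,1$, and each subject is measured $N=L$ times at its point.

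**Theorem 4.** *In either design, suppose that $nk^{-4r}\to0$ and $s\log k\to0$. Then Assumptions 1–5 hold with $\lambda=S=1$, and*
$$
n^{1/2}(\hat\beta-\beta_0)\to\mathcal N(0,K^{-2})\quad\text{if and only if}\quad kL=o(n^{1/2}).
$$
*If $\liminf kL/n^{1/2}>0$, then $\liminf\operatorname{pr}(\hat\beta=\beta_0)>0$. If $kL/n^{1/2}\to\infty$, this probability tends to one.*

Design 1 shows that $N=o(n^{1/2})$ in Corollary 1(c) cannot be relaxed. Design 2 shows that separate bounds $k=o(n^{1/2})$ and $N=o(n^{1/2})$ do not suffice.

Repeating every observation $\lambda$ times leaves $\hat\beta$ unchanged, multiplies $n$ and $L$ by $\lambda$, and produces the variance inflation factor $\lambda$. The restriction on $kL$ in (3.4) is therefore also sharp in these replicated models. Sharpness here is a worst-case statement. We do not claim that (3.4) is necessary for every loss and error law, or that condition (ii) is sharp.

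Chiang & Wu (2026, Proposition G.3) report a related limit with an atom at the true slope in fixed-effects quantile regression.

## Appendix

### Notation and preliminary lemmas

Constants $C,c>0$ may change from line to line, and $n$ is taken large. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms, and $|\cdot|_\infty$ for the maximum norm of a vector or the maximum absolute row sum of a matrix. Put $|\theta|_l=\max_{|l'-l|\le q}|\theta_{l'}|$. Inequalities between vectors, and addition of scalars to vectors, act coordinatewise. The mean of a random function is taken before any random argument is substituted. The hypotheses of each theorem imply $k\to\infty$.

By Assumptions 1 and 4, there are splines $f_k$ and $g_k$ uniformly within $Ck^{-r}$ of $f_0$ and $g$ (de Boor, 2001, Ch. XII). Put $R_{ij}=(f_0-f_k)(t_{ij})$ and $w_{ij}=x_{ij}-g_k(t_{ij})$. Reparameterise by $\gamma=\beta-\beta_0$ and $\pi^T\theta=\pi^T\alpha-f_k+g_k^T\gamma$. The residuals become
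$$
e_{ij}(\gamma,\theta)=e_{ij}+R_{ij}-w_{ij}^T\gamma-\pi_{ij}^T\theta.
$$
By *scores* at $(\gamma,\theta)$ we mean any subgradients $\hat\psi_{ij}$ of $\rho$ at these residuals. They satisfy
$$
\psi\{e_{ij}(\gamma,\theta+1/n)\}\le\hat\psi_{ij}\le\psi\{e_{ij}(\gamma,\theta-1/n)\}.\tag{A.1}
$$

Assumption 3 forces $\psi$ to take both signs, so $\rho$ is coercive and minimisers exist. Let $\mathcal L(\gamma)$ be the minimum of the criterion over $\theta$; it is convex. A point $\theta$ attains this minimum exactly when some scores satisfy $\sum\pi_{ij}\hat\psi_{ij}=0$. For such scores, $-\sum w_{ij}\hat\psi_{ij}$ is a subgradient of $\mathcal L$ at $\gamma$.

Put $\phi(a)=\min(a^2,|a|)$. Assumptions 2 and 3 give, for all real $a$,
$$
|E\{\psi(e_{ij}+a)\mid x_{ij}\}-b_{ij}a|\le C\phi(a).\tag{A.2}
$$
We have $\phi(a+a')\le4\phi(a)+4\phi(a')$ and $E(b_{ij}w_{ij})=O(k^{-r})$. Uniform integrability gives $E\{|w_{ij}|\phi(w_{ij}^T\gamma)\}=o(|\gamma|)$ as $\gamma\to0$. Hence, uniformly in $i$, $j$ and constants $a$,
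$$
E\{w_{ij}\psi(e_{ij}+a-w_{ij}^T\gamma)\}=-E(b_{ij}\delta_{ij}\delta_{ij}^T)\gamma+O(a^2+k^{-2r})+o(|\gamma|).\tag{A.3}
$$

Suppressing $\gamma$, define
$$
\Psi(\theta)=\frac kn\sum_{ij}\pi_{ij}\psi\{e_{ij}(\gamma,\theta)\},\qquad G=\Psi-E\Psi,\qquad H=\frac kn\sum_{ij}E(b_{ij})\pi_{ij}\pi_{ij}^T.
$$
The coordinate $\Psi_l$ is nonincreasing in every $\theta_{l'}$, and depends only on those with $|l'-l|\le q$. Applying Assumption 1 to the sum of the B-splines active on $I_\nu$ shows that $I_\nu$ contains at most $Cn/k$ observations. Thus (A.2) gives
$$
E\Psi_l(\theta)=\mu_l-(H\theta)_l+O(|\theta|_l^2+|\gamma|^2+k^{-2r}),\tag{A.4}
$$
where $\mu=(k/n)\sum E(b_{ij})R_{ij}\pi_{ij}$ and $|\mu|_\infty\le Ck^{-r}$.

We also use the standard decay of inverses of band matrices (Demko, 1977). For a small constant $a>0$, the matrix $I-aH$ has spectral norm at most some fixed $\varrho<1$. Its $u$th power has at most $2qu+1$ nonzero entries per row, so $|(I-aH)^u|_\infty\le(2qu+1)^{1/2}\varrho^u$. It follows that $H^{-1}=a\sum_{u\ge0}(I-aH)^u$ has bounded absolute row and column sums. Truncating the series gives a matrix $Q$ of bounded bandwidth with
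$$
|Q|_\infty\le C,\qquad|I-QH|_\infty\le1/8.\tag{A.5}
$$

**Lemma A1.** *Let subject $i$ have $n_{iJ}$ visits in a set $J$. For a Vapnik–Chervonenkis subgraph class of functions $f$ of one observation, with bounded index and envelope $F$,*
$$
E\sup_f\Big|\sum_{t_{ij}\in J}(f_{ij}-Ef_{ij})\Big|^2\le C\sum_{t_{ij}\in J}n_{iJ}EF_{ij}^2.
$$

*Proof.* Symmetrise with one random sign per subject. Given the data, the resulting process is sub-Gaussian with squared metric
$$
\sum_i\Big\{\sum_{j:t_{ij}\in J}(f-f')_{ij}\Big\}^2\le\sum_{t_{ij}\in J}n_{iJ}(f-f')_{ij}^2.
$$
The right side is a squared $L_2$ distance for a discrete measure. At $\epsilon$ times the norm of $F$, the covering number is at most $(C/\epsilon)^C$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). The entropy bound for sub-Gaussian processes completes the proof. ∎

We apply this with $J$ a union of at most $q+1$ knot intervals. Our functions are obtained by applying $\psi$ to an affine family of bounded dimension, then adding and multiplying by fixed functions. Such classes have bounded index, by Lemmas 2.6.15 and 2.6.18 of the same book.

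Let $V_l$ be the supremum of $|G_l|$ over $|\gamma|\le1$ and $|\theta|_\infty\le1$. If $\psi$ is bounded, take it over all $\theta$ instead. Lemma A1 gives
$$
\sum_lEV_l^2\le Ck\tau^2,\qquad EV_l^2\le Cs.\tag{A.6}
$$
If $\psi$ is bounded, each subject contributes at most $C_1s$ in absolute value to each $\Psi_l$, for a fixed $C_1$. The squared bounds on the individual contributions sum to at most $Cs$. The bounded differences inequality then yields
$$
\operatorname{pr}\{V_l>Cs^{1/2}(1+y)\}\le e^{-y^2}\quad(y>0),\qquad\|V_l\|_4\le Cs^{1/2}.\tag{A.7}
$$

For a small constant $c_0\le1/2$, let $\mathcal E=\{\max_lV_l\le c_0^2\}$ and
$$
\Theta(a)=\{\theta:|\theta|_\infty\le c_0,\ \Psi(\theta+1/n)\le a,\ \Psi(\theta-1/n)\ge-a\}.
$$
Under either hypothesis of Theorem 1, $\operatorname{pr}(\mathcal E)\to1$, by (A.6) or (A.7).

**Lemma A2.** *The constant $c_0$ can be chosen so that the following hold for all $|\gamma|\le c_0$.*

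(a) *For a nonrandom nonnegative matrix $P$ with bounded row and column sums, every $\theta\in\Theta(a)$, with $a\ge0$, satisfies*
$$
|\theta_l|\le(PV)_l+C(a+k^{-r}+n^{-1}+|\gamma|^2).
$$

(b) *On $\mathcal E$, every minimiser over $\theta$ has $|\theta|_\infty\le c_0$, and hence belongs to $\Theta(0)$. If $\psi$ is bounded and $s\to0$, the bound $|\theta|_\infty\le c_0$ also holds after deleting any one or two subjects.*

*Proof.* By (A.4), a point of $\Theta(a)$ satisfies
$$
|(H\theta)_l|\le V_l+C(a+k^{-r}+n^{-1}+|\gamma|^2)+Cc_0\sum_{|l'-l|\le q}|\theta_{l'}|.
$$
Multiply by the matrix of absolute entries of $H^{-1}$. For small $c_0$, the matrix acting on $(|\theta_l|)$ on the right has row and column sums at most $1/2$. Summing its powers proves (a).

For (b), consider on the cube $|\theta|_\infty\le c_0$ the set-valued map
$$
\theta\mapsto\theta+H^{-1}\frac kn\sum_{ij}\pi_{ij}\hat\psi_{ij},
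$$
where the scores range over all their values. The map has a closed graph and nonempty compact convex values. On $\mathcal E$, by (A.1) and (A.4), its values have maximum norm at most $Cc_0^2+o(1)\le c_0/2$. Kakutani's theorem gives a fixed point, which is a minimiser. Every minimiser in the cube is a fixed point, so has maximum norm at most $c_0/2$. Since the minimisers form a convex set, none lies outside the cube. For bounded $\psi$, deleting two subjects changes the map by $O(s)$, and the same argument applies. ∎

**Lemma A3.** *Let $\epsilon_n\to0$, and let $v=v_n$ satisfy $k^{-r}+n^{-1}\le v\le1$ and $v/\epsilon_n\to\infty$. Uniformly over $|\gamma|\le\epsilon_n$, $|\theta|_\infty\le v$ and all scores at $(\gamma,\theta)$,*
$$
\frac1n\sum_{ij}w_{ij}\{\hat\psi_{ij}-\psi(e_{ij})\}=-K\gamma+O(k^{-1}|\theta|^2+k^{-2r}+n^{-1})+O_p(\tau v^{1/2})+o_p(\epsilon_n).
$$

*Proof.* Let $w^\circ$ be the positive or negative part of a component of $w$. Consider the centred sum of $w_{ij}^\circ[\psi\{e_{ij}(\gamma,\theta)\}-\psi(e_{ij})]$ over $|\theta|_\infty\le2v$, and split it according to whether $|w_{ij}|\le v/\epsilon_n$.

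The first part has envelope $|w|\{\psi(e+Cv)-\psi(e-Cv)\}$, whose second moment is at most $Cv$. Apply Lemma A1 on each $I_\nu$ and sum. The expected supremum is at most
$$
C\sum_\nu\Big(v\sum_in_{i\nu}^2\Big)^{1/2}\le Cn\tau v^{1/2}.
$$
The second part has envelope $|w|1(|w|>v/\epsilon_n)\{\psi(e+C\epsilon_n|w|)-\psi(e-C\epsilon_n|w|)\}$. Its mean is $o(\epsilon_n)$, by (A.2) and uniform integrability.

Put $a_{ij}=R_{ij}-\pi_{ij}^T\theta$. By (A.2), replacing $\theta$ by $\theta\pm1/n$ changes the mean of a summand by $O(n^{-1}+a_{ij}^2)+o(\epsilon_n)$. The result now follows from (A.1), (A.3) and $n^{-1}\sum a_{ij}^2\le C(k^{-2r}+k^{-1}|\theta|^2)$. ∎

The next lemma is the main step. Approximate solutions are of size $s^{1/2}$, but they agree with one another to order $s$.

**Lemma A4.** *Let $\psi$ be bounded, let $s\to0$, and let $\gamma$ be nonrandom with $|\gamma|^2\le Cs$. Put $\Theta=\Theta(4C_1s)$, and take suprema over the empty set to be zero. Then, uniformly in $l$,*
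$$
\Big\|\sup_{\theta\in\Theta}|\theta_l|\Big\|_4\le Cs^{1/2},\qquad\Big\|\sup_{\theta,\theta'\in\Theta}|\theta_l-\theta'_l|\Big\|_2\le Cs.
$$

*Proof.* The first bound follows from Lemma A2(a) and (A.7). For the second, we shall choose a small constant $\epsilon$, with $1/\epsilon$ an integer, and then a large constant $M$. Until these are fixed, $C$ depends on neither.

*Step 1: a noisy iteration.* Let $\sigma_u=2^{-u}s^{1/2}$, and let $u_*$ be the last index with $\sigma_u\ge Ms$. Starting from $\theta^0=0$, define
$$
\theta^{u+1}=(I-QH)\theta^u+Q\{\mu+G(\theta^u)\}+\sigma_{u+1}\zeta^{u+1}\qquad(u<u_*).\tag{A.8}
$$
All coordinates of the $\zeta^u$ are independent, have density $e^{-|z|}/2$, and are independent of the data. By (A.5), (A.7) and induction,
$$
\max_{u,l}\|\theta_l^u\|_4\le Cs^{1/2}.\tag{A.9}
$$

*Step 2: conditioning on part of the iteration.* For a constant $q_1$, each coordinate in (A.8) depends on the previous iterate only through coordinates within distance $q_1$. Fix $u\le u_*$ and $l$, and put
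$$
Y=\{\theta_{l'}^{u'}:1\le u'\le u,\ |l'-l|\le q+q_1(u-u')\}.
$$
Given the data, the density of $Y$ is a product of Laplace densities, whose centres depend only on the data and on earlier members of $Y$. With the value of $Y$ held fixed, changing one subject's data moves each centre by at most $Cs$. The log density therefore changes by at most
$$
\sum_{u'=1}^uC(1+u-u')\frac{s}{\sigma_{u'}}\le\frac{Cs}{\sigma_u}\sum_{h\ge0}(1+h)2^{-h}\le\frac CM.
$$
By Bayes' formula and independence of the subjects, the law of subject $i$ given $Y$ and subjects $1,\ldots,i-1$ has density between $e^{-C/M}$ and $e^{C/M}$ with respect to its unconditional law.

Fix the value of $Y$. Let $\varphi_i\in[0,2C_1s]$ be a function of subject $i$, and suppose that the unconditional means sum to $\Phi\le Cv$. For $M$ large enough, the successive conditional means sum to within $\epsilon v/2$ of $\Phi$, and the conditional variances sum to at most $Csv$. For a martingale with increments bounded by $b$ and conditional variance sum at most $W$, Freedman's (1975) inequality bounds the probability of a deviation $y$ by $2\exp\{-y^2/(2W+2by)\}$. Hence
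$$
\operatorname{pr}\Big(\Big|\sum_i\varphi_i-\Phi\Big|>\epsilon v\ \Big|\ Y\Big)\le2\exp(-c\epsilon^2v/s).\tag{A.10}
$$

*Step 3: a local bound for $G$.* Write $\vartheta=\theta^u$. We show that there is a random variable $U_l$ such that, for every $\theta$,
$$
|G_l(\theta)-G_l(\vartheta)|\le C\epsilon|\theta-\vartheta|_l+U_l,\qquad\|U_l\|_2\le C_\epsilon s.\tag{A.11}
$$
The coordinates of $\vartheta$ that enter here are determined by $Y$. Let $v_h=2^h(|\vartheta|_l^2+s)/\epsilon$ for $h=0,1,\ldots$, and first take $v=v_h\le\epsilon$.

If $|\theta-\vartheta|_l\le v$, monotonicity makes $\Psi_l(\vartheta-v)-\Psi_l(\theta)$ a sum of subject contributions in $[0,2C_1s]$. By (A.4), its mean is at most $Cv$. Apply (A.10) on a grid of mesh $\epsilon v$ in this cube, centred at $\vartheta$. The cube has dimension at most $2q+1$. Outside an event of conditional probability at most $C_\epsilon\exp(-c\epsilon^2v/s)$, we obtain $|G_l(\theta)-G_l(\vartheta)|\le2\epsilon v$ at all grid points.

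Between the extreme corners of a grid cell, $E\Psi_l$ changes by at most $C(\epsilon v+|\vartheta|_l^2+v^2+s)\le C\epsilon v$. Monotonicity therefore gives, outside the same event,
$$
\sup_{|\theta-\vartheta|_l\le v}|G_l(\theta)-G_l(\vartheta)|\le C\epsilon v.\tag{A.12}
$$

Let $\bar v$ be twice the largest $v_h\le\epsilon$ at which (A.12) fails, or $v_0$ if there is none. Since $v_0\ge s$,
$$
E(\bar v^2\mid Y)\le v_0^2+C_\epsilon\sum_hv_h^2\exp(-c\epsilon^22^h)\le C_\epsilon v_0^2.
$$
Given $\theta$, take the smallest $v=v_h$ that is at least $\max(\bar v,|\theta-\vartheta|_l)$. Then $v\le\bar v+2|\theta-\vartheta|_l$. If $v\le\epsilon$, (A.12) applies. Otherwise,
$$
|G_l(\theta)-G_l(\vartheta)|\le2V_l\le\epsilon v+V_l^2/\epsilon^2.
$$
Thus (A.11) holds with $U_l=C\epsilon\bar v+V_l^2/\epsilon^2$. Its moment bound follows from (A.7) and (A.9).

*Step 4: contraction.* Let $\theta\in\Theta$. Apply (A.4) and (A.11) at $\theta\pm1/n$ in the two inequalities defining $\Theta$. This gives
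$$
|\mu_l-(H\theta)_l+G_l(\theta^u)|\le C\epsilon|\theta-\theta^u|_l+U_l+C(s+|\theta|_l^2).
$$
By (A.8),
$$
\theta^{u+1}-\theta=(I-QH)(\theta^u-\theta)+Q\{\mu-H\theta+G(\theta^u)\}+\sigma_{u+1}\zeta^{u+1}.
$$
Therefore $\Delta_u=\max_l\|\sup_{\theta\in\Theta}|\theta_l-\theta_l^u|\|_2$ satisfies
$$
\Delta_{u+1}\le(1/8+C\epsilon)\Delta_u+C_\epsilon s+C\sigma_{u+1}.
$$
Fix $\epsilon$ so that $1/8+C\epsilon\le1/4$, and then fix $M\ge1$ as required in Step 2. Since $\Delta_0\le C\sigma_0$ and $s\le\sigma_{u+1}$, induction gives $\Delta_u\le C'\sigma_u$ for all $u\le u_*$. Finally, $\sigma_{u_*}<2Ms$, and the triangle inequality proves the lemma. ∎

### Proof of Theorem 1

Take any $\epsilon_n\to0$ with $\epsilon_n/\tau\to\infty$. By Lemma A2 and (A.6), the minimisers over $\theta$ satisfy
$$
k^{-1}|\theta|^2\le O_p(\tau^2)+C|\gamma|^4,\tag{A.13}
$$
uniformly in $|\gamma|\le c_0$. Also $n^{-1}\sum w_{ij}\psi(e_{ij})=O_p(\tau)$, because it is centred and $\sum_in_i^2\le k\sum_{i,\nu}n_{i\nu}^2$.

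Lemma A3, with $v=c_0$, now shows that $\mathcal L/n$ has a subgradient $K\gamma+o_p(\epsilon_n)$, uniformly on $|\gamma|=\epsilon_n$. With probability tending to one, these subgradients all point outwards, and convexity gives $|\hat\beta-\beta_0|\le\epsilon_n$. As the sequence was arbitrary, $\hat\beta-\beta_0=O_p(\tau)$.

At the joint minimiser, $\hat f-f_0=\pi^T\theta-g_k^T\gamma-(f_0-f_k)$. Both the empirical and the integrated mean square of $\pi^T\theta$ are at most $Ck^{-1}|\theta|^2$. Hence (A.13) gives (3.1). ∎

### Proof of Proposition 1

For $|a|\le1$, Assumption 2 and (A.2) give $E[\{\psi(e_{ij}+a)-\psi(e_{ij})\}^2\mid x_{ij}]\le C|a|$. The Cauchy–Schwarz inequality yields $\Lambda\le CN$. Under (3.3), the $b_{ij}$ are constants and $E\delta_{ij}=0$, so the cross terms in (3.2) vanish and $\Lambda\le C$.

For Lindeberg's condition, it suffices to write $|\xi_i|^2=p_i|Y_i|^2$, with $\sum p_i\le1$, $\max p_i\to0$ and $|Y_i|^2$ uniformly integrable. When $\lambda=N$, take $p_i=n_i^2/(nN)$ and $Y_i=n_i^{-1}\sum_j\delta_{ij}\psi(e_{ij})$. The $|\delta_{ij}\psi(e_{ij})|^2$ are uniformly integrable, and hence so are the $|Y_i|^2$, by Jensen's inequality.

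Under (3.3), take $p_i=n_i/n$ and $Y_i=n_i^{-1/2}\sum_j\delta_{ij}\psi(e_{ij})$. Truncate both factors at a fixed level and recentre the first. The truncated sum has a bounded fourth moment, and the remainder has uniformly small second moment when the level is large. This gives uniform integrability. ∎

### Proof of Theorem 2

We have $\eta^2\le s$. Under (ii) it follows that $ks\to0$ and $s=o(\eta)$. Thus, in both cases, $s=o(\eta)$ and $\operatorname{pr}(\mathcal E)\to1$.

Fix $h\in R^p$ and put $\gamma=\eta h$. We first prove that the scores at a minimiser over $\theta$ satisfy
$$
\sum_{ij}w_{ij}\{\hat\psi_{ij}-\psi(e_{ij})\}=-n\eta Kh+o_p(n\eta).\tag{A.14}
$$

Under (ii), Lemma A2 and (A.6) give $|\theta|_\infty=O_p\{(ks)^{1/2}\}$. We may choose $v$ with $v/(ks)^{1/2}\to\infty$ and $sv=o(\eta^2)$; necessarily $v\to0$. Lemma A3, with $\epsilon_n=(1+|h|)\eta$, and (A.13) then give (A.14).

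Under (i), we delete one and two subjects, in the manner of the variance calculation of Rogers & Wagner (1978).

*Step 1: the deleted fits.* For a set $A$ of at most two subjects, let $\theta^A$ be a minimiser over $\theta$ computed from the other subjects, replaced by zero if $|\theta^A|_\infty>c_0$. Define $\Theta_A$ as $\Theta(2C_1s)$ with the subjects in $A$ omitted from $\Psi$. Let $\mathcal E_A$ be the event $\max_lV_l\le c_0^2/2$ with the same omission. Then $\mathcal E_A\subset\mathcal E$ and $\Theta_A\subset\Theta(4C_1s)$. By (A.7),
$$
\operatorname{pr}(\mathcal E_A^c)\le(k+q)e^{-c/s}=O(s^2).
$$

On $\mathcal E_A$, Lemma A2(b) and (A.1) show that $\theta^{A'}\in\Theta_A$ for every $A'\subset A$. Let $d_l^A$ be the diameter of $\Theta_A$ in coordinate $l$ on $\mathcal E_A$, and let it be $2c_0$ otherwise. The pair $(\theta^A,d^A)$ is independent of the subjects in $A$. Lemma A4 gives
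$$
|\theta_l^{A'}-\theta_l^A|\le d_l^A\quad(A'\subset A),\qquad\|d_l^A\|_2\le Cs,\qquad\|\theta_l^A\|_4\le Cs^{1/2}.\tag{A.15}
$$

Choose $\kappa\to\infty$ so slowly that $\kappa\eta\to0$ and $\kappa^2s/\eta\to0$. Put $z_{ij}=w_{ij}^T\gamma$ and $\bar z_{ij}=z_{ij}1(|w_{ij}|\le\kappa)$. For $i\in A$, define
$$
a_{ij}^A=R_{ij}-\pi_{ij}^T\theta^A,\qquad D_{ij}^A=\pi_{ij}^Td^A+n^{-1}+|z_{ij}-\bar z_{ij}|,
$$
$$
F_i^A=\sum_j|w_{ij}|\{\psi(e_{ij}+a_{ij}^A-\bar z_{ij}+D_{ij}^A)-\psi(e_{ij}+a_{ij}^A-\bar z_{ij}-D_{ij}^A)\}.
$$
Let $E_A$ denote integration over the subjects in $A$. By (A.2) and uniform integrability, the $j$th term has $E_A$-mean at most $C\{\pi_{ij}^Td^A+n^{-1}+(a_{ij}^A)^2\}+o(\eta)$. Hence, uniformly in $A$ and $i\in A$,
$$
\|E_AF_i^A\|_2\le n_i\{Cs+o(\eta)\}=n_i\,o(\eta).\tag{A.16}
$$

*Step 2: replacement and centring.* Define
$$
T_i(\theta)=\sum_jw_{ij}\{\psi(e_{ij}+R_{ij}-\bar z_{ij}-\pi_{ij}^T\theta)-\psi(e_{ij})\},\qquad\tilde T_i=T_i-ET_i.
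$$
On $\mathcal E$, the point $\theta^\emptyset$ is a minimiser for the full sample. By (A.1) and (A.15), the left side of (A.14) then differs from $\sum_iT_i(\theta^{\{i\}})$ by at most $\sum_iF_i^{\{i\}}$. This is $o_p(n\eta)$ by (A.16).

Equation (A.3) remains valid with $\bar z_{ij}$ in place of $w_{ij}^T\gamma$. Together with (A.15), it gives
$$
\sum_i(ET_i)(\theta^{\{i\}})=-n\eta Kh+O_p(ns)+o(n\eta).
$$
It remains to show that $E|\sum_i\tilde T_i(\theta^{\{i\}})|^2=o(n^2\eta^2)$.

*Step 3: cross terms.* Let $A=\{i,i'\}$ with $i\ne i'$. A centred term for a subject has conditional mean zero at any argument computed without that subject. Therefore
$$
E\{\tilde T_i(\theta^{\{i\}})^T\tilde T_{i'}(\theta^{\{i'\}})\}
=E\big[\{\tilde T_i(\theta^{\{i\}})-\tilde T_i(\theta^A)\}^T\{\tilde T_{i'}(\theta^{\{i'\}})-\tilde T_{i'}(\theta^A)\}\big].
$$
By (A.15), the two differences are bounded in norm by $F_i^A+E_AF_i^A$ and $F_{i'}^A+E_AF_{i'}^A$. These bounds are independent given the subjects outside $A$. The cross term is thus at most
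$$
4E(E_AF_i^A\,E_AF_{i'}^A)=n_in_{i'}\,o(\eta^2)
$$
in absolute value. The sum over pairs is $o(n^2\eta^2)$.

*Step 4: diagonal terms.* Condition on the subjects other than $i$, and write $a=a_{ij}^{\{i\}}$. Centring does not increase the conditional second moment. Omitting subscripts, a summand of $T_i(\theta^{\{i\}})$ equals
$$
\delta\{\psi(e+a)-\psi(e)\}+(w-\delta)\{\psi(e+a)-\psi(e)\}+w\{\psi(e+a-\bar z)-\psi(e+a)\}.
$$
The sum over $j$ of the first terms is controlled by (3.2). The second term is $O(k^{-r})$. The third vanishes unless $|w|\le\kappa$, and by (A.2) has conditional second moment at most $C\kappa^2(\eta+a^2)$. Applying the Cauchy–Schwarz inequality to the last two sums, and using (A.15), we obtain
$$
\sum_iE|\tilde T_i(\theta^{\{i\}})|^2\le C\{n\Lambda s^{1/2}+nNk^{-2r}+nN\kappa^2(\eta+s)\}.
$$
This is $o(n^2\eta^2)$, by Assumption 5(b), $N\le ns$ and the choice of $\kappa$. Thus (A.14) is proved.

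*Step 5: convexity.* This step applies under either (i) or (ii). The sum $\sum(w_{ij}-\delta_{ij})\psi(e_{ij})$ is centred, with second moment at most $CnNk^{-2r}\le Cn^2s^2$. By (A.14), the convex function $\{\mathcal L(\eta h)-\mathcal L(0)\}/(n\eta^2)$ has, at each fixed $h$, a subgradient $Kh-\sum_i\xi_i+o_p(1)$.

Its increment from $0$ to $h$ lies between the left and right Riemann sums of these subgradients. Letting first $n$ and then the number of partition points increase gives
$$
\frac{\mathcal L(\eta h)-\mathcal L(0)}{n\eta^2}=\tfrac12h^TKh-h^T\sum_i\xi_i+o_p(1).
$$
For convex random functions with such a pointwise expansion, with $K$ positive definite and a tight linear coefficient, the minimiser is within $o_p(1)$ of that of the quadratic (Hjort & Pollard, 1993, Basic Corollary). This proves the expansion in the theorem. The Lindeberg–Feller theorem gives the limit. ∎

### Proof of Theorem 3

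Include $\omega_i$ in the data of subject $i$, and replace $\rho$ and $\psi$ by $\omega_i\rho$ and $\omega_i\psi$ in that subject's terms. The weights are independent, nonnegative and bounded, with mean one. Thus independence, monotonicity and all mean identities above are preserved, and the remaining bounds change only by constant factors. The proof of Theorem 2 gives $\eta^{-1}(\hat\beta^*-\beta_0)=K^{-1}\sum\omega_i\xi_i+o_p(1)$, so
$$
\eta^{-1}(\hat\beta^*-\hat\beta)=K^{-1}\sum_i(\omega_i-1)\xi_i+o_p(1).
$$
Assumption 5 implies $\sum\xi_i\xi_i^T\to S$ and $\max|\xi_i|\to0$ in probability. Since the $\omega_i-1$ are independent symmetric signs, the conditional Lindeberg–Feller theorem completes the proof. ∎

### Proof of Theorem 4

In Design 2, the matrix in Assumption 1 is $\{k/(k+1)\}I$. In Design 1, the mean square of a polynomial of degree $q$ over $L$ equally spaced midpoints is comparable to its integrated mean square, uniformly in $L\ge q+2$. Indeed, the two norms are equivalent for each $L$ and agree in the limit. The $L_2$ stability of the B-spline basis then gives Assumption 1.

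Assumptions 2–4 hold, with $K$ equal to twice the standard normal density at zero. Assumption 5 follows from Proposition 1 and $\sum\operatorname{var}(\xi_i)=1$. Theorem 2(i) proves that $kL=o(n^{1/2})$ is sufficient.

For the converse, there is in either design a spline $\tilde f$ whose value at each design point is the median of the $u_i$ observed there. In Design 1 it is constant, and in Design 2 it is the linear interpolant. Put $\tilde e_{ij}=u_i-\tilde f(t_{ij})$, and let $\mathcal T$ be the set of observations with $\tilde e_{ij}=0$. Each knot interval contains at least $L$ members of $\mathcal T$. At each design point, the signs of the $\tilde e_{ij}$ sum to zero. Define
$$
Z=\sum_{ij}x_{ij}\operatorname{sign}(\tilde e_{ij}),\qquad D=\inf_v\sum_{\mathcal T}|x_{ij}-v(t_{ij})|,
$$
where $v$ ranges over the spline space. For every spline $v$ and every $\gamma\ne0$,
$$
\sum_{ij}\{|\tilde e_{ij}-\gamma x_{ij}-v(t_{ij})|-|\tilde e_{ij}|\}
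\ge-\gamma Z+\sum_{\mathcal T}|\gamma x_{ij}+v(t_{ij})|\ge|\gamma|(D-|Z|).
$$
Hence every minimiser has $\hat\beta=\beta_0$ when $D>|Z|$.

Condition on the errors. In each knot interval, form $\lfloor L/(q+2)\rfloor$ disjoint blocks of $q+2$ members of $\mathcal T$, ordered by time. The signs $x_{ij}$ alternate along a block with probability $2^{-q-1}$, independently across blocks. A polynomial of degree $q$ cannot match $q+2$ alternating signs strictly. Each alternating block therefore contributes at least one to the sum defining $D$, whatever the spline. It follows that $D\ge ckL$ with probability tending to one.

Given the errors, $Z$ is a sum of $n\{1-o(1)\}$ independent symmetric signs, so $Z/n^{1/2}$ is asymptotically standard normal. Thus
$$
\operatorname{pr}(\hat\beta=\beta_0)\ge\operatorname{pr}(|Z|<ckL)-o(1),
$$
which proves the last two assertions. If $kL$ is not $o(n^{1/2})$, the first of these applies along a subsequence and excludes the normal limit. ∎
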